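# Throughput and Stability of Buffered Non-Persistent CSMA with a Finite Backoff Cutoff

Claude

*Autonomous unpublished manuscript*

*Abstract* — This paper determines the large-network throughput of buffered non-persistent CSMA with $K$-Exponential Backoff and memoryless sensing, without assuming that the buffers are independent. Let $n$ nodes share a total input rate $\hat\lambda$ equally, let the cutoff $K$ be fixed and finite, and let the retransmission factor $q$ satisfy $nq^K\to g\in(0,\infty)$. We give an explicit threshold $C_K(g)$. For large $n$, the network is stable with mean delay of order $n$ if $\hat\lambda<C_K(g)$. If $\hat\lambda>C_K(g)$, every queue grows and the throughput tends to $C_K(g)$. The throughput equation of Wong, Yin and Lee needs a correction for channel capture, and its maximum can be exceeded. With propagation delay $a$ and equal rates, the maximum stable throughput over $q$ tends to $1/(1+2a)$ when $K=1$. For finite $K\ge2$, every vector of positive rates with sum below $1/(1+a)$ is stable once $q$ is small enough.

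## I. INTRODUCTION

In non-persistent Carrier Sense Multiple Access (NP-CSMA), a node transmits only after finding the channel idle, and otherwise tries again later. Let $a$ be the ratio of propagation delay to packet length. For a Poisson stream of attempts of rate $G$, Kleinrock and Tobagi [1] obtained the throughput

$$\hat\lambda_{out}=\frac{-p\ln p}{1+a-p},\qquad p=e^{-aG}.\tag{1}$$

Wong, Yin and Lee [2] considered $n$ buffered nodes using $K$-Exponential Backoff. A head-of-line (HOL) packet that has collided $k$ times is sent on an idle channel with probability $q^{\min(k,K)}$. Their Theorem 1 asserts that (1) is the equilibrium throughput for all $q$ and $K$, and they derive stable regions of $q$ from its two roots. The derivation treats the buffers as independent. Similar approximations are used for Aloha in [3] and for IEEE 802.11 in [4].

The closest rigorous result is that of Bordenave, McDonald and Proutière [5]. They found the large-$n$ stability region of buffered Aloha and CSMA when each node has a fixed transmission probability, so there is no backoff. The mean-field analysis of backoff in [6] concerns saturated nodes, and so does the recent study of untruncated exponential backoff in [7]. With buffers, untruncated binary exponential backoff is stable at total rates $O(n^{-\delta})$ for $\delta>3/4$ [8], and superlinear polynomial backoff is stable at every rate below capacity [9]. In the infinite-population model, no backoff protocol is stable [10]. We know of no earlier proof of an asymptotically exact stability threshold for buffered $K$-Exponential Backoff.

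Equation (1) ignores a correlation. A successful node with another packet transmits again at once, so it keeps the channel until its buffer empties or a collision occurs. For saturated Aloha, this capture effect is known to raise the throughput to about $1/2$ with two phases [11], and to nearly $1$ with suitable longer backoff rules; see [12] and the work discussed there. Saturated results do not establish stability of buffers. Their dynamics are not monotone, because an empty node may transmit more often than a backlogged one.

This paper analyzes the actual Markov chain of the buffered network, with the memoryless sensing rule of section II. The characteristic equation becomes

$$\Phi(p,\theta)=\frac{-p\ln p}{(1-\theta p)(1+a-p)-(1+a)\theta p\ln p},\tag{2}$$

where $\theta$ is the fraction of departures that leave a non-empty buffer. Equation (1) is the case $\theta=0$.

Our main result, Theorem 1, covers equal input rates, every fixed finite $K$, and $nq^K\to g\in(0,\infty]$. For finite $g$, it determines $p$ from $g$ and $K$, proves that $\Phi(p,1)$ is the asymptotic stability threshold, and shows that the mean delay below the threshold has order $n$. The proof compares each buffer with a single saturated one.

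Theorems 2 and 3 give the maximum stable throughput over $q$. For $a=0.1$ and many equally loaded nodes, it is about $0.83$ when $K=1$ and $0.91$ when $2\le K<\infty$. The maximum of (1) is about $0.62$. We do not treat $K=\infty$. When $nq^K\to0$, we prove stability only for $K\ge2$ and $q$ below a polynomial bound.

Sections II and III develop the models of the channel and the buffers. Section IV gives the throughput and stable regions. Sections V and VI treat $K=1$ and $K\ge2$, and section VII concludes.

## II. MARKOV CHAIN OF THE CHANNEL

### A. *Network Model*

Time is measured in packet lengths and divided into mini-slots of length $a$, where $1/a$ is an integer. There are $n\ge2$ nodes with infinite FIFO buffers. In each mini-slot, node $i$ receives a packet with probability $a\lambda_i\in(0,1)$, independently of everything else. Put $\hat\lambda=\sum_i\lambda_i$, and fix $0<q<1$ and $1\le K<\infty$. Each HOL packet has a phase in $\{0,\dots,K\}$, which we also call the phase of its node. The channel operates in *rounds*.

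1. A round starts with one idle mini-slot. A packet arriving at an empty buffer in this mini-slot enters phase 0. Each HOL packet in phase $k$ is then transmitted with probability $q^k$, independently.
2. If nobody transmits, the round is *idle* and ends, with length $a$. Otherwise the channel is busy for one more time unit. A packet arriving at an empty buffer during this time enters phase $d$.
3. At the end of a busy round, a lone transmission departs, and the next packet in that buffer, if any, enters phase 0. Colliding packets move from phase $k$ to $\min(k+1,K)$.

The constant $d$ is either 0 or 1. With $d=0$, a fresh packet that finds the channel busy stays fresh, as in [2]. With $d=1$, it is rescheduled. All three theorems hold for both choices.

In effect, a packet in phase $k$ senses the channel with probability $q^k$ in each mini-slot. In [2], the wait after sensing a busy channel is regarded as immaterial to the stable regions and is set to one slot. Our results concern the memoryless rule above.

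The queue lengths $Q_i$ and the phases at the starts of rounds form a Markov chain, whose empty state is accessible from every state. The network is *stable* if the mean time to reach or return to the empty state is finite from every state. The *throughput* is the long-run number of departures per unit time. It equals $\hat\lambda$ in a stable network.

In the proofs we also allow *saturated* nodes, with $Q_i=\infty$. If all nodes are saturated, the chain is finite, and the state with all phases equal to $K$ is accessible from every state. The throughput is then almost surely a constant $S_n$, shared equally by the nodes.

**Lemma 1.** *If $\lambda_i=\hat\lambda/n$ and $\hat\lambda>S_n$, then almost surely every queue grows linearly and the throughput is $S_n$.*

Proof: In the saturated chain, arrivals minus departures tend to $+\infty$ at every node. Hence there is $L$ such that, from any state with all $Q_i\ge L$, no buffer ever empties with probability at least $1/2$.

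From any state, with probability bounded below, all nodes receive a packet and collide in each of the next $L$ rounds. By Lévy's zero–one law, buffers are therefore empty only finitely often. The channel thus eventually follows the saturated chain. □

### B. *Characteristic Equation*

Let $n_k$ be the number of nodes in phase $k$ at the start of a round. The next statement shows where (2) comes from.

**Proposition 1.** *Let $d=1$, $\lambda_i=\hat\lambda/n$, $n\to\infty$ and $q\to0$, with $\hat\lambda$ fixed. Suppose that initially $n_0\le1$, and that the mean number of transmissions by nodes not in phase 0, including empty nodes, tends to $x\in(0,\infty)$. Consider the first $w$ rounds, where $w\to\infty$ and $w(q+1/n)\to0$. Let $\theta$ be the fraction of their departures that leave a non-empty buffer. The throughput over these rounds is $\Phi(e^{-x},\theta)+o(1)$ in probability.*

Proof: We have $n_0\le1$ throughout. Each arrival or transmission changes the stated mean by $O(q+1/n)$, so the mean stays at $x+o(1)$ in probability.

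Put $p=e^{-x}$. Let $\sigma$, $s$ and $h$ be the fractions of rounds that are successful, are idle, and start with $n_0=1$, respectively. Poisson approximation and the martingale law of large numbers give, up to $o(1)$,

$$\sigma=hp+(1-h)xp,\qquad s=(1-h)p,\qquad h=\theta\sigma .$$

Thus $\sigma=xp/(1-\theta p+\theta xp)+o(1)$. Substituting into the throughput $\sigma/(1+a-s)$ gives (2). □

For $\theta=1$, the success and idle fractions are

$$h(x)=\frac{xe^{-x}}{1-e^{-x}+xe^{-x}},\qquad s(x)=\Big(e^x+\frac{x}{1-e^{-x}}\Big)^{-1}.\tag{3}$$

The function $s$ decreases from $1/2$ to $0$. For each $g>0$, the equation

$$x\,(1-s(x))^{K-1}=g\tag{4}$$

therefore has a unique positive root $x_*$. Define

$$C=C_K(g)=\frac{h(x_*)}{1+a-s(x_*)}=\Phi(e^{-x_*},1).\tag{5}$$

### C. *Nearly Saturated Networks*

In the rest of this section, in section III and in the appendices, we assume

$$a,K,\hat\lambda\text{ fixed},\qquad\lambda_i=\hat\lambda/n,\qquad nq^K\to g\in(0,\infty).\tag{6}$$

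Then $q\to0$ and $q^{1-K}=o(n)$. The letter $c$ denotes varying positive constants that depend only on $a,K,\hat\lambda,g$. Asymptotic estimates are for fixed scaled time horizons and are uniform in the initial state. "W.h.p." means with probability tending to one.

Number the rounds $r=0,1,\dots$, and let $\mathcal F_r$ be the history before round $r$. Let $N(t)$ be the number of rounds that start before time $nt$, and let $nD(t)$ be the number of departures in them. At the start of round $N(t)$, let $u(t)$ be the fraction of empty nodes, and $\xi(t)$ the fraction of nodes in phases below $K$. Write $\alpha_r=\sum_{k=0}^Kn_kq^k$ for the attempt intensity at the start of round $r$.

In any $N$ consecutive rounds, at most $n+N$ packets are HOL, and each is transmitted at most $K$ times from phases below $K$. The number of these transmissions differs from the sum of its conditional means by a martingale with variance at most $K(n+N)$. Also, each node below phase $K$ transmits with probability at least $q^{K-1}\gg1/n$. Consequently,

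$$\frac1n\sum_{N(t)\le r<N(t+T)}\alpha_r\le c(1+T)\ \text{ w.h.p.},\qquad E\int_0^T\xi(t)\,dt\to0.\tag{7}$$

The following lemma, proved in Appendix I, identifies the throughput whenever few buffers are empty.

**Lemma 2.** *For every $\varepsilon>0$ there is $\eta>0$ such that, for each fixed $T\ge1/\eta$, w.h.p.*

$$\int_0^Tu(t)\,dt\le\eta T\quad\Longrightarrow\quad|D(T)-CT|\le\varepsilon T .$$

Applying Lemma 2 to successive windows of the saturated chain gives $S_n\to C$.

## III. QUEUING MODEL OF THE BUFFERS

A node is *resting* if it is empty or in phase $K$ at the start of a round. It begins an *excursion* when it succeeds from phase $K$, or when it receives a packet while empty. The excursion ends when the node is next resting.

In every round, each node transmits with probability at least $\min(q^K,a\hat\lambda/n)$. Hence each transmission collides with conditional probability at least a constant $c_0\in(0,1)$. Each HOL packet therefore reaches phase $K$ with conditional probability at least $\gamma=c_0^K$. From any state of an excursion,

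$$\Pr\{\text{at least }k\text{ further departures}\}\le(1-\gamma)^k,\qquad E[\text{remaining rounds}]=O(q^{1-K}).\tag{8}$$

A given node begins an excursion with conditional probability $O(1/n)$ per round. By (8), its number of departures in $N(T)$ rounds has a bounded second moment. Likewise, the mean number of these rounds in which it is not resting is $o(n)$.

Suppose now that node 1 is saturated. Define

$$\beta_{k,r}=n\Pr\{\text{node 1 begins in round $r$ an excursion with exactly $k$ departures}\mid\mathcal F_r\},$$

$$B_k(t)=\frac1n\sum_{r<N(t)}\beta_{k,r},\qquad V(t)=\sum_{k\ge1}kB_k(t).$$

We have $\beta_{k,r}\le nq^K(1-\gamma)^{k-1}$. By (8), the mean number of departures from node 1 in the first $N(t)$ rounds is at least $EV(t)-1/\gamma$.

For $\ell\ge1$, let $U_\ell(t)$ be the fraction of nodes that hold at least $\ell$ packets when they are first resting at or after round $N(t)$. Changes in $nU_\ell$ and $nD$ are bounded by the number of arrivals and departures. Along any sequence of initial states, a subsequence of $((U_\ell),(B_k),D)$ therefore converges in law, locally uniformly in each coordinate, to Lipschitz processes.

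For such a *limit path* we keep the same letters, and put $\beta_k=B_k'$ and $u=1-U_1$. By (7), integrals of the original $u$ converge to integrals of this $u$. The next lemma is proved in Appendix II.

**Lemma 3.** *Almost every limit path has the following properties.*

*(a) With the convention $U_0=\gamma+(1-\gamma)U_1$, for $\ell\ge1$ and almost every $t$,*

$$U_\ell'\ge\hat\lambda(U_{\ell-1}-U_\ell)-\sum_k\beta_k(U_\ell-U_{\ell+k}).\tag{9}$$

*(b) For all $t,T\ge0$, we have $D(t+T)-D(t)\le V(t+T)-V(t)+c\int_t^{t+T}u$.*

*(c) For all $t\ge0$, we have $\int_t^{t+1}\sum_k\beta_k\ge c$.*

The rates $\beta_k$ may be random and may oscillate. We do not need to identify them.

**Lemma 4.** *If $\hat\lambda<C$, there is $T_1$ such that, for all large $n$ and all states with $Q_1=\infty$, the mean number of departures from node 1 in the first $N(T_1)$ rounds is at least $\hat\lambda T_1+2$.*

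Proof: Put $\varepsilon=(C-\hat\lambda)/4$ and take $\eta$ from Lemma 2. Apply that lemma at rational times and use continuity. Almost every limit path then satisfies

$$D(t+T)-D(t)\ge(C-\varepsilon)T-\frac C\eta\int_t^{t+T}u\qquad(t\ge0,\ T\ge1/\eta).$$

Here we used that the right side is negative when the integral exceeds $\eta T$. Fix such a path that also satisfies Lemma 3, and put $Y(t)=V(t)-\hat\lambda t$. By Lemma 3(b), with $A=c+C/\eta$,

$$Y(T)\ge3\varepsilon T-A\int_0^Tu\qquad(T\ge1/\eta).\tag{10}$$

We bound $u$ by an auxiliary queue, treating the functions $\beta_k$ as deterministic. Let $X(0)=0$. Let $X$ jump by $+1$ at rate $\hat\lambda$ and by $-k$ at rate $\beta_k(t)$, according to independent Poisson processes. Put

$$W(t)=\max_{t'\le t}(-X(t')),\qquad R(t)=X(t)+W(t).$$

Thus $R$ is a queue with batch service, and $W$ is its unused service.

Let $\Gamma$ be independent of $X$, with $\Pr\{\Gamma=i\}=\gamma(1-\gamma)^i$ for $i\ge0$. Put $P_\ell(t)=\Pr\{R(t)\ge\ell+\Gamma\}$. The forward equations of $R$ show that $P$ satisfies (9) with equality. Moreover, $P_0=\gamma+(1-\gamma)P_1$, and $P_\ell(0)=0$ for $\ell\ge1$.

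Subtracting (9), we find that $e(t)=\sup_\ell(P_\ell(t)-U_\ell(t))^+$ satisfies

$$e(t)\le\int_0^t\Big(\hat\lambda+\sum_k\beta_k\Big)e .$$

So $e=0$ by Gronwall's inequality. In particular, for every integer $L\ge1$,

$$u(t)\le\Pr\{R(t)\le\Gamma\}\le\Pr\{R(t)<L\}+(1-\gamma)^L.\tag{11}$$

Choose $L$ so that $A(1-\gamma)^L\le\varepsilon$.

By Lemma 3(c), with probability at least a constant $c_L>0$, the interval $(t,t+1]$ contains no upward jump and at least $L$ downward jumps. If $R(t)<L$, this increases $W$ by at least one. Therefore

$$c_L\int_0^T\Pr\{R(t)<L\}\,dt\le EW(T+1)\le Y^*+c\sqrt{T+1},\tag{12}$$

where $Y^*=\max_{t\le T+1}Y(t)$. The last step is Doob's inequality for the martingale $X+Y$, whose variance at time $t$ is at most $ct$.

Combining (10)–(12) gives

$$Y^*\ge2\varepsilon T-\frac A{c_L}\big(Y^*+c\sqrt{T+1}\big).$$

Hence $Y^*\ge1$ for a sufficiently large constant $T=T_0$, which does not depend on the path.

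The argument applies from every starting time. Thus $Y$ always gains one unit within time $T_0+1$. Since $Y'\ge-\hat\lambda$, iteration yields

$$Y(T)\ge\frac T{T_0+1}-1-\hat\lambda(T_0+1).$$

Choose $T_1$ so that the right side is at least $3+1/\gamma$.

If the lemma failed along a sequence of networks and initial states, we could pass to a limit path. The variables $V(T_1)$ are uniformly bounded, so their means would converge to a value of at least $\hat\lambda T_1+3+1/\gamma$. The mean number of departures is at least $EV(T_1)-1/\gamma$, a contradiction. □

## IV. THROUGHPUT AND STABLE REGIONS

**Theorem 1.** *Fix $a$, a finite $K\ge1$ and $\hat\lambda>0$. Let $\lambda_i=\hat\lambda/n$ and $nq^K\to g\in(0,\infty)$. With $x_*$ the root of (4) and $p=e^{-x_*}$, let*

$$C_K(g)=\frac{-p\ln p}{(1-p)(1+a-p)-(1+a)p\ln p}.$$

*(i) If $\hat\lambda<C_K(g)$, then for all large $n$ the network is stable, its throughput is $\hat\lambda$, and its equilibrium mean packet delay is $\Theta(n)$.*

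*(ii) If $\hat\lambda>C_K(g)$, then for all large $n$ every queue almost surely grows linearly, and the throughput is $C_K(g)+o(1)$.*

*If instead $nq^K\to\infty$, statement (ii) holds with $C_K(\infty)=0$.*

Proof: Part (ii) follows from Lemma 1 and $S_n\to C$. If $nq^K\to\infty$, a saturated round succeeds with probability at most $\alpha_re^{1-\alpha_r}$, where $\alpha_r\ge nq^K$. Hence $S_n\to0$, and Lemma 1 applies again.

For (i), consider a window of $N(T_1)$ rounds. Suppose that $Q_1\ge L_1$, and couple the network with one in which node 1 is saturated. The two channels agree if the saturated node has fewer than $L_1$ departures in the window. That number has a bounded second moment, so the real node loses at most $O(1/L_1)$ departures in mean. Its mean number of arrivals is $\hat\lambda T_1+o(1)$.

By Lemma 4, there is therefore $L_1$, independent of $n$, such that the mean change of $Q_1$ is at most $-1$ whenever $Q_1\ge L_1$. By symmetry this holds at every node. The changes have bounded second moments from every state, so

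$$E[Q_i(\text{end})^2-Q_i(\text{start})^2\mid\text{start}]\le-2Q_i(\text{start})+c.\tag{13}$$

Summing over $i$ and applying Foster's criterion proves stability, because a window contains a bounded number of rounds for each $n$.

Summing (13) over successive windows bounds the long-run average of $EQ_i$ at their starts by $c/2$. Each window has length between $nT_1$ and $nT_1+1+a$, and brings $O(1)$ arrivals to node $i$ in mean. The equilibrium time-average queue length is thus $O(1)$, and Little's law gives mean delay $O(n)$.

Conversely, each packet reaches phase $K$ with probability at least $\gamma$. It then stays there for at least $q^{-K}$ rounds on average. Its mean delay is therefore at least $a\gamma q^{-K}=\Omega(n)$. □

To obtain the stable region of $q$, write

$$\frac1{\Phi(e^{-x},1)}=(1+a)\Big(1+\frac{e^x-1}x\Big)-\frac{1-e^{-x}}x.\tag{14}$$

This increases strictly from $1+2a$ to infinity. For $\hat\lambda<1/(1+2a)$, let $\hat x$ solve $\Phi(e^{-\hat x},1)=\hat\lambda$. By Theorem 1, the factor $q=(g/n)^{1/K}$ is stable for large $n$ whenever $g$ is fixed and

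$$0<g<\hat x\,(1-s(\hat x))^{K-1}.\tag{15}$$

It is unstable for every fixed $g$ above this interval. On this scale the region has no positive lower endpoint, and the mean delay is finite throughout (15).

To compare (1) and (2), put $p=e^{-x}$ and observe that

$$\frac1{\Phi(p,\theta)}-\frac1{\Phi(p,0)}=\frac\theta x\big[e^{-x}-(1+a)(1-x)\big].$$

The bracket is increasing in $x$ and vanishes exactly where (1) is maximal. Thus, for $\theta>0$, equation (1) understates the throughput at smaller attempt rates and overstates it at larger ones. By (14), $C_K(g)$ exceeds the maximum of (1) for small $g$. There are consequently stable equilibria whose throughput satisfies (1) for no value of $p$.

## V. ANALYSIS OF GEOMETRIC RETRANSMISSION

For $K=1$, equation (4) reads $x_*=g$. With $a=0.1$ and $\hat\lambda=0.3$, the region (15) is $0<g<\hat x\approx1.61$. For comparison, the two roots of (1) are $aG\approx0.05$ and $aG\approx1.89$.

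The upper bound in the next theorem adapts the two-state calculation known for saturated Aloha [11].

**Theorem 2.** *For $K=1$ and equal rates, the supremum of the total rates that are stable for some $q$ tends to $1/(1+2a)$ as $n\to\infty$.*

Proof: The lower bound follows from Theorem 1 and (14) by taking $g$ small.

For the upper bound, consider the saturated chain and put $P=(1-q)^{n-1}$. A success is followed by another with probability $P$. Any other round is followed by a success with probability $nqP$. The success fraction is therefore $h=nqP/(1-P+nqP)$.

The mean length of a round is at least $a+h$, and $(1-P)/P\ge(n-1)q$. Hence, for every $q$,

$$\frac1{S_n}\ge1+\frac ah\ge1+2a-\frac an .$$

Lemma 1 completes the proof. □

## VI. ANALYSIS OF EXPONENTIAL BACKOFF WITH $K\ge2$

Each departure occupies a round of length $1+a$, so the throughput never exceeds $1/(1+a)$. A second backoff phase suffices to approach this bound, for every $n$ and for unequal rates.

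**Theorem 3.** *For each finite $K\ge2$ there is $\kappa=\kappa(K)$ with the following property. Let $n\ge2$ and $0<\varepsilon<1$. Let the rates be positive, with $(1+a)\hat\lambda\le1-\varepsilon$, and put $\nu=a\min_i\lambda_i$. If $0<q\le\varepsilon\nu^\kappa$, the network is stable and has finite equilibrium mean delay.*

Proof: Note that $\nu\le1/(2n)\le1/4$. Write $f\preceq f'$ if $f\le\nu^{-j}f'$ for some $j$ depending only on $K$. We take $\kappa$ large, so that in particular $nq\le1/2$.

Consider any stationary law under which a given node, say node 1, is saturated. Let $\sigma$ be the probability that a round succeeds. We first prove

$$1-\sigma\preceq q.\tag{16}$$

All rates below are stationary means per round.

*Step 1: almost all rounds have at most one node outside phase $K$.* Call a node *free* if it is empty or in phase 0, and *backlogged* otherwise. Let $F$ be the number of free nodes. Each free node transmits with probability at least $\nu$. Put

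$$x=\sum_{k\ge1}n_kq^k\le nq,\qquad y_k=q^kEn_k,\qquad y=Ex .$$

For $1\le k<K$, the rate of entry into phase $k+1$ is at most $y_{k+1}$, since a node must transmit to leave that phase. Hence

$$q^kE[n_k;F\ge1]\le y_{k+1}/\nu.\tag{17}$$

When $F=0$, each transmission succeeds with probability at least $1/2$. The chain therefore leaves $\{F=0\}$ at rate at least $E[x;F=0]/2$. To enter this set, it must either make a backlogged transmission while $F\ge1$, or leave $\{F\ge2\}$.

The number $F$ increases only by one at a time, and only through a backlogged success. So $\{F\ge2\}$ is entered, and hence left, at rate at most $E[x;F\ge1]$. It follows that $E[x;F=0]\le4E[x;F\ge1]$. Together with (17), this gives

$$y\preceq y_2+\dots+y_K.\tag{18}$$

For $k\ge2$ we have $q^kE[n_k;n_1\ge1]\le nq^2En_1\le nqy$. The set $\{F=n_1=0\}$ can be entered only through a collision between backlogged nodes, which has rate at most $Ex^2\le nqy$. It is left at rate at least $E[x;F=n_1=0]/2$. These bounds and (17) give

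$$y_k\le y_{k+1}/\nu+3nqy\qquad(2\le k<K).$$

Since $y_K\le nq^K$, inequality (18) yields $y\preceq q^K+qy$. Thus $y\preceq q^K$ for large $\kappa$.

Let $\mathcal B$ be the event that some node is in one of the phases $1,\dots,K-1$. Then

$$\Pr(\mathcal B)\le q^{1-K}y\preceq q.\tag{19}$$

When $F\ge2$, two free nodes collide with probability at least $\nu^2$, and $F$ then decreases. Balancing increases and decreases gives $\nu^2\Pr\{F\ge2\}\le y$. Call a state *clean* if $F\le1$ and $\mathcal B$ fails. We have shown that $\Pr\{\text{not clean}\}\preceq q$.

*Step 2: clean idle rounds are rare.* Let $\omega$ be the rate of idle rounds that start in clean states. A clean state produces a collision with probability at most $nq^K$, so $1-\sigma\preceq q+\omega$.

A clean state can produce an idle round only if node 1 is in phase $K$. Node 1 therefore succeeds from phase $K$ in a clean state at rate at least $q^K\omega$.

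Let $\mathcal C$ be the set of states in which node 1 is the only node outside phase $K$. After such a success, either the chain has entered $\mathcal C$, or exactly one other node $j$ is outside phase $K$.

In the latter case, suppose temporarily that the other $n-2$ nodes are silent. The next transmission of $j$ collides with node 1 and puts node 1 in phase 1. With probability at least $(1-q)/2\ge1/4$, node 1 is then the next to transmit, does so alone, and returns to phase 0. After at most $K$ such collisions, the chain is in $\mathcal C$.

This attempt succeeds with probability at least $4^{-K}$. Its mean duration, until completion or first failure, is at most $1/\nu+2Kq^{1-K}$ rounds. One of the other nodes transmits in that time with probability at most $nq^K(1/\nu+2Kq^{1-K})\preceq q$. Node 1 stays outside phase $K$ during a successful attempt, so distinct attempts give distinct entries. For large $\kappa$, the entry rate into $\mathcal C$ is thus at least $4^{-K}q^K\omega/2$.

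Since $K\ge2$, the chain cannot leave $\mathcal C$ in a round that starts with node 1 in phase 0. An exit requires both $\mathcal B$ and a transmission from phase $K$. By (19), the exit rate is at most $nq^K\Pr(\mathcal B)\preceq q^{K+1}$. Equating entry and exit rates gives $\omega\preceq q$, which proves (16).

*Step 3: stability.* Increase $\kappa$ so that (16) gives $\sigma\ge1-\varepsilon/2$. With queue lengths in $\{0,1,\dots,\infty\}$, the state space is compact, and the transition kernel and the success probability are continuous. Limits of expected occupation measures over growing horizons are therefore stationary.

It follows that there is $m$ such that, from every state with a saturated node, the mean number of successes in $m$ rounds is at least $(1-3\varepsilon/4)m$. The same bound holds whenever some $Q_i>m$.

The mean number of arrivals in $m$ rounds is at most $(1-\varepsilon)m$. So the total backlog has bounded increments, and its $m$-round drift is at most $-\varepsilon m/4$ outside a finite set. Foster's criterion, applied to its square, gives stability and a finite stationary mean. Little's law gives finite mean delay. □

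## VII. CONCLUSION

For equal rates, a fixed finite cutoff and $q$ of order $n^{-1/K}$, the asymptotic stability threshold of buffered NP-CSMA with memoryless sensing is given by (4) and (5). Below it, the mean delay has order $n$. Channel capture changes the characteristic equation from (1) to (2). Optimizing $q$ gives the limiting throughput $1/(1+2a)$ with one backoff phase, and the full capacity $1/(1+a)$ with any finite number of phases from two upward. Stability for $q=o(n^{-1/K})$ outside the range of Theorem 3 is not settled here.

## APPENDIX I. PROOF OF LEMMA 2

We use occupation measures, following the averaging method of Kurtz [13], once for each of the time scales $1,q^{-1},\dots,q^{1-K}$. Sums run over $r<N(T)$, and $\Delta$ denotes a one-round increment.

*Boundary events.* Let $I_r$ count the arrivals at empty buffers in round $r$, together with the departures that empty a buffer. The conditional mean and variance of the first count are at most $(1+a)\hat\lambda$ times the fraction of empty nodes. Over any period, the second count exceeds the first by at most $n$. Hence w.h.p.

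$$\sum_rI_r\le cn\Big(1+\int_0^Tu\Big).\tag{20}$$

Define the *ideal* version of a round by keeping the transmission decisions of the packets that are HOL at its start, ignoring arrivals, and giving a successful node another packet. It has the same channel outcome as the real round if $I_r=0$. Put

$$m_k=n_0+\dots+n_k,\qquad z_k=q^km_k,\qquad z=(z_0,\dots,z_K),$$

$$w_k=z_{k+1}+\dots+z_K,\qquad x=w_0,\qquad\chi=\mathbf 1_{\{z_0=0\}}e^{-x}.$$

The real and ideal increments of $m_k$ differ by at most $2I_r$.

Since $n_kq^k=z_k-qz_{k-1}$, the following Poisson approximations hold uniformly on bounded sets of $z$. The ideal idle and success probabilities tend to $\chi$ and $\psi=x\chi+\mathbf 1_{\{z_0=1\}}e^{-x}$. The ideal mean increment of $\mathbf 1_{\{z_0\ge1\}}$ tends to

$$b_0=\psi-\mathbf 1_{\{z_0\ge1\}}.$$

For $1\le k<K$, the count $m_k$ gains through successes from higher phases and loses through collisions in phase $k$. Its ideal mean increment tends to

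$$b_k=w_k\chi-z_k(1-\chi).$$

*Test functions.* Let $f$ be smooth and compactly supported on a full Euclidean space. For $1\le k<K$, take $f=f(z_k,\dots,z_K)$ and $\varphi=\partial f/\partial z_k$. For $k=0$, take $\varphi=f(z_1,\dots,z_K)$. We claim that, with an error that is $o(n)$ in probability,

$$\Big|\sum_r(\varphi b_k)(z(r))\Big|\le2\|\varphi\|_\infty\sum_rI_r+o(n).\tag{21}$$

Let $k\ge1$. The sum of $q^{-k}\Delta f$ telescopes to $O(q^{-k})=o(n)$. The counting argument for (7) gives $E\sum_r|\Delta m_i|=O(n)$ for every $i$. Changes in the coordinates $z_i$ with $i>k$ therefore contribute $O(qn)$ in mean.

The change in $z_k$ contributes $\varphi\,\Delta m_k$ plus a remainder. We show that the conditional absolute mean of this remainder is $O(q^k)$. Choose $H\ge1$ so that $f$ vanishes for $z_k\ge H$.

- If $z_k\le2H$, then $\Delta m_k$ has a bounded second moment, and Taylor's formula gives the bound.
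- If $z_k>2H$, the remainder is $O(q^{-k})$ and vanishes unless $m_k$ falls by more than half. The fall is at most one plus a binomial variable of mean at most $z_k$. By the second-moment bound, this event has probability $O(z_k^2/m_k^2)=O(q^{2k})$.

Now replace $\Delta m_k$ by its ideal version, at a total cost of at most $2\|\varphi\|_\infty\sum_rI_r$. Then replace that by its conditional mean, at the cost of a martingale with variance $O(n)$. This proves (21) for $k\ge1$.

For $k=0$, telescope $\mathbf 1_{\{z_0\ge1\}}f$. Changes in $f$ contribute $O(qn)$ in mean, and the same two replacements apply.

*Passage to a limit.* Suppose the lemma fails for some $\varepsilon$. For each $j$, taking $\eta=1/j$, there is $T_j\ge j$ such that the implication fails with probability bounded away from zero along a sequence of values of $n$ and initial states.

Fix a countable family of test functions, dense in the $C^1$ norm among those supported in each ball. For each $j$, choose $n\ge j$ and one sample path on which the following hold:

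- The implication fails.
- The first bound in (7) and the bound (20) hold.
- Inequality (21) holds with error at most $n/j$ for the first $j$ test functions.
- The numbers of ideal idle and ideal successful rounds are within $n/j$ of the sums of their conditional probabilities.

Let $\pi_j$ be the empirical distribution of $z$ over the rounds of this path. Since $z_k\le\alpha_r$, these distributions are tight. Let $\pi$ be a limit point.

The averages of $u$ and of $I_r$ tend to zero. Also, $z_K=nq^K(1-u)$, and a round ends with $z_0\ge2$ only if $I_r\ge1$. Thus $z_K=g$ and $z_0\in\{0,1\}$ hold $\pi$-almost surely. By (21),

$$\int\varphi b_k\,d\pi=0\quad\text{for all test functions and }0\le k<K.\tag{22}$$

*Identification.* For $k=0$, equation (22) says that $h=\pi(z_0=1\mid z_1,\dots,z_K)$ satisfies $h=he^{-x}+(1-h)xe^{-x}$. Since $x\ge g>0$, we obtain

$$E_\pi[\psi\mid z_1,\dots,z_K]=h(x),\qquad E_\pi[\chi\mid z_1,\dots,z_K]=s(x).$$

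For $k\ge1$, project the signed measure $b_k\pi$ onto $(z_k,\dots,z_K)$. The projection is locally finite, and by (22) its distributional derivative in $z_k$ is zero. It is thus invariant under translation in $z_k$. It vanishes on $\{z_k<0\}$, so it is zero. Hence

$$E_\pi\big[w_ks(x)-z_k(1-s(x))\,\big|\,z_k,\dots,z_K\big]=0.\tag{23}$$

We show by induction that $w_k=x(1-s(x))^k$ almost surely for $0\le k<K$. The case $k=0$ is the definition of $x$. If the formula holds for $k-1$, strict monotonicity makes $x$ a function of $w_{k-1}=z_k+\dots+z_K$. The conditioning in (23) can then be removed, and we get $w_k=(1-s(x))w_{k-1}$.

Since $w_{K-1}=g$, it follows that $x=x_*$ almost surely. Along the subsequence, the success and idle fractions therefore tend to $h(x_*)$ and $s(x_*)$. By (5), $D(T_j)/T_j\to C$, which contradicts the choice of the paths. □

## APPENDIX II. PROOF OF LEMMA 3

*Exchange of two nodes.* Suppose nodes 1 and $j\ne1$ are both in phase $K$ at the start of round $r$. We claim that, uniformly in $k\ge1$,

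$$n\Pr\{j\text{ begins in round $r$ an excursion with at least $k$ departures}\mid\mathcal F_r\}\le\sum_{i\ge k}\beta_{i,r}+O(q).\tag{24}$$

Interchange the independent random variables that decide the transmissions of nodes 1 and $j$ from round $r$ onward. This preserves their joint law. Suppose that $j$ makes such an excursion while node 1 stays silent up to the $k$th departure. After the interchange, the saturated node 1 makes the same transmissions while $j$ stays silent. All other nodes see the same channel, so node 1 has at least $k$ departures in its excursion.

By (8), the probability that $j$ begins an excursion and node 1 transmits before it ends is $q^K\cdot q^K\cdot O(q^{1-K})=O(q/n)$. This proves (24).

Node 1 is outside phase $K$ in only $o(n)$ rounds in mean. Those rounds can be ignored in the sums below.

*A law of large numbers.* Let $Z_r$ be either the increment of $nU_\ell$ at round $r$, or the total number of departures in the excursions that begin in round $r$. The number of these excursions is at most one plus the number of arrivals in the round. By (8), $Z_r$ has a bounded conditional second moment.

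Choose an integer $w$ with $q^{1-K}\ll w\ll n$. Put $Z_r'=Z_r$ if all these excursions end by the start of round $r+w$, and $Z_r'=0$ otherwise. By (8) and the Cauchy–Schwarz inequality, $E|Z_r-Z_r'|=o(1)$.

The variable $Z_r'$ is $\mathcal F_{r+w}$-measurable. Therefore the terms $(Z_r'-E[Z_r'\mid\mathcal F_r])\mathbf 1_{\{r<N(t)\}}$ are orthogonal when their indices differ by at least $w$. Their sum has variance $O(nw)=o(n^2)$. Thus

$$\sum_{r<N(t)}\big(Z_r-E[Z_r\mid\mathcal F_r]\big)=o(n)\quad\text{in probability}.\tag{25}$$

*Part (a).* Let $\delta_r$ be the conditional mean length of round $r$. Let $v_i$ be the fraction of nodes that are resting with $i$ packets. A given node receives a packet in the round with probability $(\hat\lambda\delta_r+o(1))/n$. We count three contributions to the conditional mean increment of $nU_\ell$.

- For $\ell\ge2$, arrivals at resting nodes with $\ell-1$ packets contribute at least $\hat\lambda\delta_rv_{\ell-1}-o(1)$. A simultaneous arrival and transmission at a given such node has probability $O(n^{-2})$.
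- For $\ell=1$, an excursion from the empty state ends in phase $K$ with probability at least $\gamma$. This contributes at least $\gamma\hat\lambda\delta_rv_0-o(1)$.
- A resting node with $i\ge\ell$ packets falls below $\ell$ only through an excursion with more than $i-\ell$ departures. By (24), the total mean loss is at most $\sum_k\beta_{k,r}(v_\ell+\dots+v_{\ell+k-1})+o(1)$.

All other contributions are non-negative.

Replace the fractions $v_i$ and their sums by the corresponding differences of $U$, and $v_0$ by $1-U_1$. The error is $O(\xi)$, which is negligible by (7). The martingale law of large numbers gives $n^{-1}\sum_{r<N(t)}\delta_r\to t$.

Now sum over a scaled interval with rational endpoints and apply (25). The Stieltjes sums converge, because the integrands and the increasing integrators converge uniformly to continuous limits. The geometric bound on $\beta_{k,r}$ controls the sum over $k$. We obtain the integrated form of (9), and continuity extends it to all intervals.

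*Part (b).* Sum (24) over $k$, using the geometric tails in (8), and then over the nodes in phase $K$. Excursions from phase $K$ that begin in round $r$ contain at most $\sum_kk\beta_{k,r}+o(1)$ departures in conditional mean. Excursions from empty nodes contain at most $cv_0$.

Excursions already in progress at round $N(t)$ contribute at most $nE\xi(t)/\gamma$ further departures in mean. By (7), along a further subsequence this is $o(n)$ for almost every $t$. Equation (25) gives (b) for a countable dense set of intervals, and continuity gives it for all.

*Part (c).* By (7), there is a constant $H$ such that w.h.p. at least half of the rounds from $N(t)$ to $N(t+1)$ have $\alpha_r\le H$. For each of them, that round or the next is idle with conditional probability at least $c$.

This is immediate if $n_0=0$. If $n_0\ge1$, then with probability bounded below there is a collision, no packet arrives while the channel is busy, and at most $1/q$ packets arrive in the first mini-slot. The next round then has $n_0=0$ and $\alpha_{r+1}\le H+1$, so the first case applies with $H+1$ in place of $H$.

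By the martingale law of large numbers, the conditional idle probabilities in this window sum to at least $cn$ w.h.p. Whenever node 1 is in phase $K$,

$$\sum_k\beta_{k,r}\ge nq^K\Pr\{\text{round $r$ is idle}\mid\mathcal F_r\}.$$

Passing to the limit proves (c) for rational $t$, and continuity proves it for all $t$. □

## REFERENCES

[1] L. Kleinrock and F. A. Tobagi, "Packet switching in radio channels: Part I," *IEEE Trans. Commun.*, vol. 23, 1975.

[2] P. K. Wong, D. Yin, and T. T. Lee, "Analysis of non-persistent CSMA protocols with exponential backoff scheduling," arXiv:1005.0178, 2010.

[3] T. T. Lee and L. Dai, "Buffered Aloha with K-exponential backoff, Part I: Stability and throughput analysis," arXiv:0907.4251, 2009.

[4] G. Bianchi, "Performance analysis of the IEEE 802.11 distributed coordination function," *IEEE J. Sel. Areas Commun.*, vol. 18, 2000.

[5] C. Bordenave, D. McDonald, and A. Proutière, "Asymptotic stability region of slotted-Aloha," arXiv:0809.5023, 2008.

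[6] J.-W. Cho, J.-Y. Le Boudec, and Y. Jiang, "On the asymptotic validity of the decoupling assumption for analyzing 802.11 MAC protocol," arXiv:1106.6328, 2011.

[7] R. Combes, F. Mathieu, and T. Bonald, "Exponential backoff: Meta-stability and implicit admission control," arXiv:2609.37073, 2026.

[8] H. Al-Ammal, L. A. Goldberg, and P. MacKenzie, "An improved stability bound for binary exponential backoff," *Theory Comput. Syst.*, 2001.

[9] J. Håstad, T. Leighton, and B. Rogoff, "Analysis of backoff protocols for multiple access channels," *SIAM J. Comput.*, vol. 25, 1996.

[10] L. A. Goldberg and J. Lapinskas, "The instability of all backoff protocols," arXiv:2602.21315, 2026.

[11] R. T. B. Ma, V. Misra, and D. Rubenstein, "An analysis of generalized slotted-Aloha protocols," *IEEE/ACM Trans. Netw.*, vol. 17, 2009.

[12] X. Zhao and L. Dai, "Throughput-optimal random access: A queueing-theoretical analysis for learning-based access design," arXiv:2504.03178, 2025.

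[13] T. G. Kurtz, "Averaging for martingale problems and stochastic approximation," in *Applied Stochastic Analysis*, Springer, 1992.
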